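# A SHORT CONVERGENCE PROOF FOR A REGULARIZED ALGORITHM FOR THE PROXIMAL SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*The aim of this paper is to give a short, self-contained proof of strong convergence for the inertial regularized algorithm of Kumar, Thakur, Turcanu and Sharma, for convex functions in real Hilbert spaces. Their main theorem places no restriction on the relaxation parameters $\beta_n\in(0,1)$, and in that form it is false. Under its hypotheses we give a necessary and sufficient condition for its conclusion. The condition holds, in particular, whenever $\beta_n$ stays away from $0$ and $1$. The proof rests on one recursive inequality. It needs no preliminary bound on the iterates, no division into cases, and no lemma on non-monotone real sequences.*

**Keywords:** Strong convergence, proximal split feasibility problem, fixed point problem.

**MSC2020:** 47H10, 47J25, 65J15

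## 1. Introduction

The split feasibility problem of Censor and Elfving [9] asks for a point of one convex set whose image under a linear operator lies in another. Its proximal version replaces the sets by functions. Given real Hilbert spaces $H_1,H_2$, proper lower semicontinuous convex functions $f$ on $H_1$ and $g$ on $H_2$, and a bounded linear operator $A:H_1\to H_2$, it reads:

$$\text{find } x\in\arg\min f \text{ such that } Ax\in\arg\min g. \tag{1.1}$$

The indicator functions $f=i_C$ and $g=i_Q$ of nonempty closed convex sets give back the original problem:

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1.2}$$

Byrne [8] solved (1.2) by the CQ algorithm, and López et al. [13] found stepsizes for it that do not involve $\|A\|$. Moudafi and Thakur [15] carried such stepsizes $\mu_n$ over to (1.1), obtaining the weakly convergent scheme

$$x_{n+1}=\operatorname{prox}_{\lambda\mu_nf}\big(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big). \tag{1.3}$$

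Strongly convergent variants with a fixed point constraint are due to Shehu and Ogbuisi [18] and Khuangsatung et al. [11].

Kumar, Thakur, Turcanu and Sharma [12] apply the step (1.3) at an inertial point, call the result $y_n$, and put

$$x_{n+1}=\alpha_n\gamma\psi(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nB]Sy_n. \tag{1.4}$$

Here $\psi$ is a contraction, $B$ is strongly positive and $S$ is nonexpansive. Their main result [12, Theorem 3.1] asserts that, under conditions (C1)–(C4) of Section 3, $\{x_n\}$ converges strongly to the solution of a variational inequality.

That statement needs a correction, because (C1)–(C4) say nothing about $\beta_n$; Section 5 gives counterexamples in $\mathbb R^2$. We prove that, under (C1)–(C4), the asserted convergence holds if and only if

$$\min\Big\{\frac{\alpha_n}{\beta_n(1-\beta_n)},\ \|Sy_n-x_n\|\Big\}\to0 .$$

Thus our proof covers every instance in which the assertion is true. This includes the customary range $0<\liminf\beta_n\le\limsup\beta_n<1$ (compare Suzuki [19]), and so the choice $\beta_n=n/(2n+1)$ made in [12]. The separate nonconvex result of [12] is not considered here.

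The usual proofs for schemes like (1.4) first bound the iterates by induction, then derive a recursion for the distance to the solution, and then deal with the fact that this distance need not be monotone. In [12] the last stage is the two-case argument of Maingé [14]. Shorter presentations move it into a lemma on real sequences, such as those of Saejung and Yotkaew [16] and He and Yang [10]; see also Barros et al. [4, Lemma 3.1]. Another route is a reduction to general convergence theorems for sequences of mappings [1, 2, 3], which then carry the difficulty.

Our proof removes the first and the last stage. We write a single inequality

$$\|x_{n+1}-x^*\|^2\le(1-\eta\alpha_n)\|x_n-x^*\|^2+\alpha_nE_n,$$

and keep two negative terms inside $E_n$: the residual term, and half of the strong monotonicity term. Wherever $E_n$ is positive, these terms force the iterates to be bounded and the residual to be small. This gives $\limsup E_n\le0$ along the whole sequence, and convergence follows at once. Only the one residual $Sy_n-x_n$ has to be followed, and no estimate of $\|(1-\beta_n)I-\alpha_nB\|$ is required.

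Several ingredients are borrowed. Reading (1.4) as a descent step for a strongly monotone operator is the viewpoint of Yamada [23]. The idea of using weak compactness only at unfavourable indices comes from [14, 16]. Lemma 3.1 combines a variant of the estimate in [15] with a standard argument for compositions, going back to Bruck and Reich [7]. The last lines of the main proof are the usual proof of a special case of Xu's lemma [22].

## 2. Preliminaries

Everything in this section is classical; see [5, 6]. Let $H$ be a real Hilbert space, and write $F(T)$ for the fixed point set of $T:H\to H$. For $0\le k<1$, the mapping $T$ is *$k$-strictly pseudo-contractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-y)-(Tx-Ty)\|^2\qquad\forall x,y\in H.$$

The case $k=0$ defines *nonexpansive* mappings. For $a,b\in H$ and $t\in[0,1]$,

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.1}$$

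A proper lower semicontinuous convex function $\varphi$ is weakly lower semicontinuous. For $t>0$, the minimizer $x'=\operatorname{prox}_{t\varphi}x$ of $\varphi+\frac1{2t}\|\cdot-x\|^2$ is characterized by the optimality condition

$$\langle x-x',x'-z\rangle+t\varphi(z)\ge t\varphi(x')\qquad\forall z\in H. \tag{2.2}$$

For $\varphi=i_C$ it is the metric projection $P_Cx$.

**Lemma 2.1.** *Let $T:H\to H$ be $k$-strictly pseudo-contractive and $S=kI+(1-k)T$. Then $S$ is nonexpansive, and $F(S)=F(T)$ is closed and convex. If $y_n\rightharpoonup y$ and $Sy_n-y_n\to0$, then $y\in F(T)$.*

*Proof.* Nonexpansiveness follows from (2.1) with $t=k$, $a=x-y$, $b=Tx-Ty$. The set $F(T)=F(S)=\bigcap_z\{x:\|Sz-x\|^2\le\|z-x\|^2\}$ is defined by continuous affine inequalities. Finally,

$$\|y-Sy\|^2=\lim\big(\|y_n-Sy\|^2-\|y_n-y\|^2\big)=\lim\big(\|Sy_n-Sy\|^2-\|y_n-y\|^2\big)\le0.\qquad\square$$

**Lemma 2.2.** *Let $C\subset H$ be nonempty, closed and convex. Let $G:H\to H$ be $L$-Lipschitz and $\eta$-strongly monotone with $\eta>0$, that is, $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$. Then exactly one $x^*\in C$ satisfies $\langle Gx^*,x^*-x\rangle\le0$ for all $x\in C$.*

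*Proof.* By (2.2), for any $t>0$ the solutions are the fixed points of $P_C(I-tG)$. This mapping has Lipschitz constant at most $(1-2t\eta+t^2L^2)^{1/2}$, so it is a contraction for small $t$. $\square$

## 3. Main Results

We work in the setting of [12]:

- $H_1,H_2,f,g,A$ are as in (1.1), and $\lambda>0$;
- $B:H_1\to H_1$ is bounded and linear, with $\langle Bx,x\rangle\ge\tau\|x\|^2$ for all $x$, where $\tau>0$;
- $\psi:H_1\to H_1$ is a contraction with constant $\delta\in(0,1)$, and $0<\gamma<\tau/\delta$;
- $T:H_1\to H_1$ is $k$-strictly pseudo-contractive, and $S=kI+(1-k)T$;
- $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, $\{\rho_n\}\subset(0,4)$, $\sigma_n\ge0$, and $0<\tilde\theta\le1$;
- $\Omega$ and $\Gamma$ are the solution sets of (1.1) and (1.2).

**Algorithm 3.1** ([12]). *Choose $x_0,x_1\in H_1$. For $n\ge1$ let $\theta_n=\min\{\sigma_n/\|x_n-x_{n-1}\|,\tilde\theta\}$, with $\theta_n=\tilde\theta$ if $x_n=x_{n-1}$, and compute*

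$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=(I-\operatorname{prox}_{\lambda g})Aw_n,\\ y_n=\operatorname{prox}_{\lambda\mu_nf}(w_n-\mu_nA^*u_n),\\ x_{n+1}=\alpha_n\gamma\psi(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nB]Sy_n.\end{cases}$$

*The stepsize $\mu_n>0$ satisfies*

$$\mu_n=\rho_n\frac{h_n+l_n}{\|A^*u_n\|^2+2l_n},\qquad h_n=\tfrac12\|u_n\|^2,\quad l_n=\tfrac12\|(I-\operatorname{prox}_{\lambda\mu_nf})w_n\|^2,$$

*where the denominator is assumed to be nonzero.*

The hypotheses of [12] are:

- (C1) $F(T)\cap\Omega\ne\emptyset$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $\sigma_n/\alpha_n\to0$;
- (C4) $\varepsilon\le\rho_n\le\dfrac{4h_n}{h_n+l_n}-\varepsilon$ for some $\varepsilon>0$ and all $n$.

In the printed form of (C4), $\operatorname{prox}_{\lambda\mu_nf}$ acts on $Aw_n\in H_2$. This is a misprint for $w_n$, which is what the proof in [12] uses.

Put $G=B-\gamma\psi$ and $\eta=\tau-\gamma\delta>0$. Then $G$ is Lipschitz and $\eta$-strongly monotone, and $\Omega$ is closed and convex. By (C1) and Lemmas 2.1 and 2.2, there is a unique $x^*\in F(T)\cap\Omega$ such that

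$$\langle(B-\gamma\psi)x^*,x^*-x\rangle\le0\qquad\forall x\in F(T)\cap\Omega. \tag{3.1}$$

**Lemma 3.1.** *Let (C1)–(C4) hold. Then:*

(i) *$\|Sy_n-x^*\|\le\|x_n-x^*\|+\sigma_n$ for all $n$;*

(ii) *if $x_n\rightharpoonup\bar x$ and $Sy_n-x_n\to0$ along a subsequence, then $\bar x\in F(T)\cap\Omega$.*

*Proof.* Subtracting constants, we may assume $\min f=\min g=0$, so that $f(x^*)=g(Ax^*)=0$. Since $\|A^*u_n\|^2\le2\|A\|^2h_n$, condition (C4) gives

$$\mu_n\ge\frac{\varepsilon}{2(1+\|A\|^2)},\qquad \mu_n\|A^*u_n\|^2\le\rho_n(h_n+l_n)\le\Big(2-\frac\varepsilon2\Big)\|u_n\|^2. \tag{3.2}$$

Let $q_n=w_n-\mu_nA^*u_n$. Applying (2.2) to $g$ and to $f$, we get

$$\langle A^*u_n,w_n-x^*\rangle\ge\|u_n\|^2+\lambda g(Aw_n-u_n),\qquad \langle q_n-y_n,y_n-x^*\rangle\ge\lambda\mu_nf(y_n).$$

Expanding squares and using (3.2), we therefore have

$$\begin{aligned}\|q_n-x^*\|^2&\le\|w_n-x^*\|^2-\tfrac\varepsilon2\mu_n\|u_n\|^2-2\lambda\mu_ng(Aw_n-u_n),\\ \|y_n-x^*\|^2&\le\|q_n-x^*\|^2-\|q_n-y_n\|^2-2\lambda\mu_nf(y_n).\end{aligned}$$

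As $\|Sy_n-x^*\|\le\|y_n-x^*\|$, adding these yields

$$\|q_n-y_n\|^2+\mu_n\Big(\tfrac\varepsilon2\|u_n\|^2+2\lambda f(y_n)+2\lambda g(Aw_n-u_n)\Big)\le\|w_n-x^*\|^2-\|Sy_n-x^*\|^2. \tag{3.3}$$

Every term on the left is nonnegative, and $\|w_n-x_n\|\le\sigma_n$. This proves (i).

Along the subsequence in (ii), $w_n$ is bounded and $Sy_n-w_n\to0$. Hence the right side of (3.3) tends to $0$, and so does each term on the left. By (3.2), it follows that $u_n$, $f(y_n)$ and $g(Aw_n-u_n)$ tend to $0$, and that $\|w_n-q_n\|^2\le2\mu_n\|u_n\|^2\to0$. Thus $y_n-x_n\to0$, and so

$$y_n\rightharpoonup\bar x,\qquad Aw_n-u_n\rightharpoonup A\bar x,\qquad Sy_n-y_n\to0.$$

Weak lower semicontinuity gives $f(\bar x)=g(A\bar x)=0$, and Lemma 2.1 gives $\bar x\in F(T)$. $\square$

**Theorem 3.1.** *Let (C1)–(C4) hold. A sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the solution $x^*\in F(T)\cap\Omega$ of (3.1) if and only if*

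$$\min\Big\{\frac{\alpha_n}{\beta_n(1-\beta_n)},\ \|Sy_n-x_n\|\Big\}\to0. \tag{C5}$$

*In particular, $x_n\to x^*$ whenever $\alpha_n/(\beta_n(1-\beta_n))\to0$, and hence whenever $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Proof.* Set

$$d_n=\|x_n-x^*\|,\qquad s_n=Sy_n-x_n,\qquad t_n=\frac{\|s_n\|}{1+d_n},\qquad\kappa_n=\frac{\beta_n(1-\beta_n)}{\alpha_n}.$$

By Lemma 3.1(i), $\|s_n\|\le2d_n+\sigma_n$. This shows that (C5) is necessary, and also that $\{t_n\}$ is bounded.

Now assume (C5). The last line of the algorithm reads

$$x_{n+1}=z_n-\alpha_nv_n,\qquad\text{where } z_n=x_n+(1-\beta_n)s_n,\quad v_n=Gx_n+Bs_n.$$

By (2.1) and Lemma 3.1(i),

$$\|z_n-x^*\|^2\le(d_n+\sigma_n)^2-\alpha_n\kappa_n\|s_n\|^2.$$

Since $G$ is Lipschitz, $\|v_n\|=O(1+d_n)$. By strong monotonicity, there is therefore a constant $M$ such that

$$\begin{aligned}\langle v_n,z_n-x^*\rangle&=\langle Gx_n,x_n-x^*\rangle+\langle Bs_n,x_n-x^*\rangle+(1-\beta_n)\langle v_n,s_n\rangle\\&\ge\eta d_n^2+\langle Gx^*,x_n-x^*\rangle-M(1+d_n)\|s_n\|.\end{aligned}$$

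Insert both estimates in $d_{n+1}^2=\|z_n-x^*\|^2-2\alpha_n\langle v_n,z_n-x^*\rangle+\alpha_n^2\|v_n\|^2$. We obtain

$$d_{n+1}^2\le(1-\eta\alpha_n)d_n^2+\alpha_nE_n, \tag{3.4}$$

where

$$E_n=-\eta d_n^2-2\langle Gx^*,x_n-x^*\rangle+(1+d_n)^2\big(2Mt_n-\kappa_nt_n^2+e_n\big) \tag{3.5}$$

and, by (C2) and (C3),

$$e_n=\frac{2\sigma_nd_n+\sigma_n^2+\alpha_n^2\|v_n\|^2}{\alpha_n(1+d_n)^2}\to0.$$

We claim that $\limsup E_n\le0$. Otherwise $E_n\ge c>0$ along a subsequence, to which we restrict attention. Dividing (3.5) by $(1+d_n)^2$ gives

$$\kappa_nt_n^2\le2\|Gx^*\|+2Mt_n+e_n\le M'$$

for some constant $M'$. Hence $t_n^2\le\min\{M'/\kappa_n,\|s_n\|^2\}\to0$ by (C5). Now (3.5) gives

$$\eta d_n^2\le2\|Gx^*\|d_n+o(1)(1+d_n)^2.$$

So $d_n$ is bounded, and $\|s_n\|=t_n(1+d_n)\to0$. Pass to a further subsequence with $x_n\rightharpoonup\bar x$. Then $\bar x\in F(T)\cap\Omega$ by Lemma 3.1(ii), and (3.5) and (3.1) yield

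$$c\le-2\langle Gx^*,\bar x-x^*\rangle\le0.$$

This contradiction proves the claim.

Let $r>0$. For all large $n$ we have $E_n\le\eta r$ and $\eta\alpha_n<1$, so (3.4) gives

$$d_{n+1}^2-r\le(1-\eta\alpha_n)(d_n^2-r).$$

Iterating this and using $\sum\alpha_n=\infty$, we get $\limsup d_n^2\le r$. As $r$ is arbitrary, $x_n\to x^*$. $\square$

**Remark 3.1.** The formula for $\mu_n$ in Algorithm 3.1 is implicit, since $l_n$ depends on $\mu_n$. That formula and (C4) were used only to obtain $\inf\mu_n>0$ and $\mu_n\|A^*u_n\|^2\le(2-\varepsilon/2)\|u_n\|^2$. Theorem 3.1 therefore holds, without (C4), for any stepsizes with these two properties. One example is the explicit rule $\mu_n=\|u_n\|^2/\|A^*u_n\|^2$ of the type used in [13], with $\mu_n=1$ if $A^*u_n=0$.

The choice $f=i_C$, $g=i_Q$ turns the proximal mappings into $P_C$ and $P_Q$, and gives the following result for (1.2).

**Corollary 3.1.** *Let $f=i_C$, $g=i_Q$ and $F(T)\cap\Gamma\ne\emptyset$, and let (C2)–(C5) hold. Then a sequence generated by Algorithm 3.1 converges strongly to the solution of (3.1) with $\Omega=\Gamma$.*

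## 4. Finite family of strictly pseudo-contractive mappings

The corrected form of [12, Theorem 4.1] follows by a standard reduction. Let $T_i:H_1\to H_1$ be $k_i$-strictly pseudo-contractive for $1\le i\le N$. Let $k=\max k_i$, and take weights $\omega_i>0$ with $\sum\omega_i=1$.

**Theorem 4.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1 with $S=kI+(1-k)\sum\omega_iT_i$. Suppose that $\bigcap_iF(T_i)\cap\Omega\ne\emptyset$ and that (C2)–(C4) hold. Then $\{x_n\}$ converges strongly to the solution of (3.1), with $\bigcap_iF(T_i)$ in place of $F(T)$, if and only if (C5) holds.*

*Proof.* Each $S_i=kI+(1-k)T_i$ is nonexpansive by Lemma 2.1, and hence so is $S=\sum\omega_iS_i$. Let $p\in\bigcap_iF(T_i)$. Expanding $\|S_ix-p\|^2\le\|x-p\|^2$ and summing with weights $\omega_i$ gives

$$\sum\omega_i\|S_ix-x\|^2\le2\langle x-Sx,x-p\rangle.$$

Hence $F(S)=\bigcap_iF(T_i)$. Apply Theorem 3.1 with $(S,0)$ in place of $(T,k)$. $\square$

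## 5. Counterexamples

We show that (C1)–(C4) alone do not imply convergence to $x^*$. Related counterexamples for Halpern-type iterations appear in [17, 20, 21]. In particular, the use of a reflection with parameters depending on the parity of $n$ follows Suzuki [20].

**Example 5.1.** Let $H_1=H_2=\mathbb R^2$, $A=B=I$, $\tau=\gamma=\lambda=1$, $\psi\equiv(1,1)$ and $\delta=\frac12$. Let $f=0$, let $g$ be the indicator function of $\mathbb R\times\{0\}$, and let $T(a,b)=(-a,b)$ with $k=0$. Then $F(T)\cap\Omega=\{0\}$, so $x^*=0$.

Take $\sigma_n=0$ and $\rho_n=1$, and write $w_n=x_n=(a_n,b_n)$, with $b_1>0$. While $b_n\ne0$ we have $u_n=(0,b_n)$, $l_n=0$, $\mu_n=\frac12$ and $Sy_n=(-a_n,b_n/2)$. Therefore

$$a_{n+1}=\alpha_n-(1-2\beta_n-\alpha_n)a_n,\qquad b_{n+1}=\alpha_n+\tfrac12(1+\beta_n-\alpha_n)b_n.$$

Thus $b_n>0$ for all $n$, and the algorithm is well defined. Conditions (C1), (C3) and (C4) hold, the last with $\varepsilon=1$. Fix $K>1$. Both of the following choices satisfy (C2).

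*Case 1: $\beta_n\to1$.* Take $\alpha_n=1/(n+K)$ and $\beta_n=1-K\alpha_n$. Then

$$b_{n+1}-\frac2{K+1}=\Big(1-\frac{K+1}2\alpha_n\Big)\Big(b_n-\frac2{K+1}\Big),$$

so $b_n\to2/(K+1)\ne0$.

*Case 2: $\beta_n\to0$.* Take $\alpha_n=1/(n+K)$ for odd $n$, $\alpha_n=1/(n+K)^2$ for even $n$, and $\beta_n=K\alpha_n$. With $L=2K+1$ and $\xi_n=(-1)^na_n-1/L$, we have

$$\xi_{n+1}=(1-L\alpha_n)\xi_n-\big(1+(-1)^n\big)\alpha_n.$$

Iterating from any large index $m$ gives $\limsup|\xi_n|\le2\sum_{j\ge m}(j+K)^{-2}$. Hence $\xi_n\to0$, so $(-1)^na_n\to1/L$ and $\{x_n\}$ does not converge.

In both cases $\alpha_n/(\beta_n(1-\beta_n))\to1/K$, and $K$ may be arbitrarily large. So the sufficient condition $\alpha_n/(\beta_n(1-\beta_n))\to0$ in Theorem 3.1 cannot be relaxed to any positive bound on the upper limit of this ratio.

**Remark 5.1.** Case 2 also locates a gap in [12]. Formula (3.12) there asserts that $\|Sy_n-y_n\|\to0$, but it is inferred from an upper bound on a nonpositive multiple of $\|Sy_n-y_n\|^2$. In Case 2, $\|Sy_n-y_n\|=2|a_n|\to2/L$.
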